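# Curriculum Unbound: When to Learn One Digit at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Arumugam, Xu and Van Roy introduced a bandit that pays $\alpha^k$ for the first $k$ digits of a hidden sequence, where each digit takes $\tau$ guesses to find on average. Their agents learn one digit at a time, although the environment accepts guesses of any length. Does this curriculum cost anything? We show that it is exactly optimal at every horizon, among all policies, if and only if $\alpha^2\le\tau(\tau-1)$. Beyond this cutoff it earns an exponentially small share of the optimal return. There is a second transition at $\alpha=\tau$, past which the optimal return is doubly exponential in the horizon.

## 1 Introduction

Picture an apprentice locksmith facing a safe with an endless combination. Each day she enters as many digits as she likes. If they are the start of the combination, the safe pays her a sum that grows with their number. If any digit is wrong, she pays a fine that also grows with their number, and she is not told which digit was at fault. She could confirm each digit before trying the next. She could also try several new digits at once, which saves days when it works but is expensive and ambiguous when it fails.

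This is the environment of Arumugam, Xu and Van Roy (2024), who use it to study exploration when there is always something more worth learning. They view its digits as a curriculum, and they argue that following the curriculum beats guessing a long block of digits from scratch. Many policies lie between those two. An agent might guess two digits, fall back to one after a failure, or spread long guesses over several unconfirmed branches. We ask when any such policy improves on the curriculum, and by how much.

Let $\alpha$ be the factor by which each digit multiplies the stakes, and let $\tau$ be the mean number of guesses per digit. Put $\rho=1+(\alpha-1)/\tau$. Over $T$ undiscounted periods, the best curricular policy earns $\Theta(\rho^T)$. We prove that the best of all policies earns the following.

| Regime | Optimal expected return |
|---|---|
| $\alpha\le\sqrt{\tau(\tau-1)}$ | exactly the best curricular return, for every $T$ |
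| $\sqrt{\tau(\tau-1)}<\alpha<\tau$ | $\lambda^{T+o(T)}$ with $\rho<\lambda<2$ |
| $\alpha=\tau$ | $2^T(1-1/\tau)^{(1+o(1))T/\log_2T}$ |
| $\alpha>\tau$ | $\exp\big((\Lambda+o(1))(\log\alpha/\log\tau)^T\big)$ with $0<\Lambda<\infty$ |

The first row is the hardest. A failed long guess makes the digits dependent under the posterior and raises the success probability of later guesses, so actions cannot be compared one period at a time. In the second row we determine $\log\lambda$ to within about 4%, but not exactly.

Section 2 fixes the objective, Section 3 states the results, and Section 4 relates them to earlier work. Proofs are in the appendix.

## 2 Problem Formulation

An agent chooses an action $A_t$ in each period $t=0,1,\dots$ and observes a reward $R_{t+1,A_t}$. A **policy** $\pi$ chooses each action, possibly at random, from the history so far. For a discount factor $\gamma\in(0,1]$ and a horizon $T$, its **return** and the **optimal return** are
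$$V_\pi^{\gamma,T}=\mathbb E\Big[\sum_{t=0}^{T-1}\gamma^tR_{t+1,A_t}\Big],\qquad V_T^*=\sup_\pi V^{\gamma,T}_\pi .$$
The expectation includes the prior on the environment. The supremum is over all policies for which the expectation is defined, and policies may depend on $T$. A randomized policy is a mixture of deterministic ones, so deterministic policies have the same supremum.

## 3 When to Skip Ahead

**Example 1** (Arumugam, Xu and Van Roy, 2024). Fix $\alpha>1$ and $\tau>1$ with
$$2(1-\gamma)\tau<\gamma(\alpha-1). \tag{1}$$
The hidden sequence $a^*=(a_1^*,a_2^*,\dots)$ has independent digits, each geometric on $\{1,2,\dots\}$ with mean $\tau$. An action is a finite word $w$ of positive integers. It is *correct* if it is a prefix of $a^*$, and its reward is
$$R_{t+1,w}=\begin{cases}\alpha^{|w|}&\text{if $w$ is correct},\\[2pt] -\frac{\alpha+1}{\tau-1}\,\alpha^{|w|-1}&\text{otherwise.}\end{cases}$$
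The empty word is always correct.

Condition (1) is part of the original example and holds automatically when $\gamma=1$. We write
$$p=1/\tau,\qquad q=1-p,\qquad b=\alpha/\tau,\qquad \rho=b+q .$$
Condition (1) implies $\gamma\rho>1$.

The *verified word* $U_t$ is the longest correct action played before period $t$, with $U_0$ empty. To *exploit* is to play $U_t$. A policy is **curricular** if in every period it either exploits or appends to $U_t$ the smallest digit not yet ruled out. It may choose between these two actions in any way, including at random.

A curricular guess is correct with probability $p$. Its expected reward is $-p\,\alpha^{|U_t|}$, and it multiplies $\alpha^{|U_t|}$ by $\rho$ on average. The best curricular return $v_T$ therefore satisfies
$$v_0=0,\qquad v_{n+1}=\max\{1+\gamma v_n,\ -p+\gamma\rho\,v_n\}. \tag{2}$$
Let $n^*$ be the least $n$ with $\gamma+\dots+\gamma^n\ge\frac{\tau+1}{\alpha-1}$, which is finite by (1). The sequence $v_n$ is nondecreasing, and the second entry in (2) is at least the first exactly when $\gamma v_n\ge\frac{\tau+1}{\alpha-1}$. So a best curricular policy guesses until $n^*$ periods remain and then exploits. Its return is $v_T=\sum_{t<T}\gamma^t$ for $T\le n^*$, and
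$$v_T=\frac{p}{\gamma\rho-1}+\Big(v_{n^*}-\frac p{\gamma\rho-1}\Big)(\gamma\rho)^{T-n^*}\qquad(T\ge n^*).$$
The bracket is positive because $v_{n^*+1}>v_{n^*}$. Hence $v_T=\Theta((\gamma\rho)^T)$.

Our main result says when this policy solves the whole bandit.

**Theorem 1.** *In Example 1, if $\alpha^2\le\tau(\tau-1)$, then $V_T^*=v_T$ for every $T$.*

The hypothesis is equivalent to $b^2\le q$. A heuristic calculation shows where it comes from. Suppose an agent guesses $(1,1)$, guesses $(1)$ if that fails, and then follows the curriculum. At long horizons the penalties are negligible, and its return relative to $v_T$ approaches
$$\frac{b^2}{\rho}+\frac{bq+q}{\rho^2}=1+\frac{(\rho-1)(b^2-q)}{\rho^2}.$$
Theorem 1 says that when this deviation does not help, no other deviation helps at any horizon.

Above the cutoff, the gain from skipping ahead compounds. Let $\varphi=(\sqrt5-1)/2$.

**Theorem 2.** *In Example 1, suppose that $\sqrt{\tau(\tau-1)}<\alpha<\tau$, and let $s>1$ solve $b^s+q^s=1$. Then $(V_T^*)^{1/T}\to\gamma\lambda$, where $\lambda$ depends only on $\alpha$ and $\tau$, and*
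$$\rho<\varphi^{1/s}+\varphi^{2/s}\le\lambda\le2^{1-1/s}.$$
*In particular, $0.959\,(1-1/s)\le\log_2\lambda\le1-1/s$.*

Each action returns one bit of feedback, and for $\alpha\le\tau$ this limits the growth factor to $2\gamma$. At $\alpha=\tau$ that factor is attained. The penalties then restrict how long a guess the agent can afford, which produces a subexponential correction.

**Theorem 3.** *In Example 1, if $\alpha=\tau$, then*
$$V_T^*=(2\gamma)^T\,q^{(1+o(1))\,T/\log_2T}.$$

When $\alpha>\tau$, an extra digit can raise the prize by more than it lowers the chance of winning. Only the penalties keep the optimal return finite.

**Theorem 4.** *In Example 1, if $\alpha>\tau$ and $\beta=\log\alpha/\log\tau$, then $\beta^{-T}\log V_T^*$ converges to a limit $\Lambda\in(0,\infty)$.*

The four theorems together answer our question.

**Corollary.** *Curricular policies attain the optimal return at every horizon if and only if $\alpha^2\le\tau(\tau-1)$. Otherwise $v_T/V_T^*\to0$ at least exponentially fast.*

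For instance, take $\tau=4$ and $\gamma=1$, so that the cutoff is $\sqrt{12}\approx3.46$. At $\alpha=2$, the case highlighted by Arumugam et al., the optimal return is exactly $1+4(5/4)^{T-5}$ for $T\ge5$. At $\alpha=16$, the curriculum earns $\Theta(4.75^T)$ while the optimal return is $\exp(\Theta(2^T))$.

We have not determined $\lambda$ in Theorem 2, which covers an interval of $\alpha$ of length less than one. We expect that it is best to search for the length of each run of 1s using a Golomb code.

**Conjecture 1.** *Let $\ell_k(i)$ be the length of the codeword for $i\ge0$ in the Golomb code with parameter $k$, and let $\lambda_k$ solve $\sum_{i\ge0}q\,b^i\lambda_k^{-\ell_k(i)}=1$. In Theorem 2, $\lambda=\max_k\lambda_k$.*

## 4 Discussion

### 4.1 Prior Work

The closest work is Arumugam et al. (2024). Their analysis considers curricular policies and one other family, whose members enumerate words of a fixed length and then exploit. Theorem 1 justifies restricting attention to the curriculum below the cutoff, and Theorems 2–4 show that the restriction fails above it.

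Their Theorem 3 proposes, as a finite-horizon optimum, a policy that randomizes between the two curricular actions at a constant rate. That policy is not optimal, since by (2) a guess in the last period is strictly worse than exploiting. We do not use their theorems, and we do not address their overtaking criterion.

Recent theory proves benefits of curricula for reasoning models (Rajaraman et al., 2026) and for policy learning with sparse rewards (Vastola and Rajan, 2026). Those results show that a curriculum improves on training without one. Our comparison is with every policy, and it locates the point at which the curriculum becomes a handicap.

Our cutoff is a relative of Ungar's (1960) in group testing. He showed that testing items one at a time minimizes the expected number of tests exactly when each item is good with probability at most $\varphi$. For $\alpha<\tau$, our condition $b^2\le q$ is equivalent to $b^s\le\varphi$. His theorem does not cover our problem: a general word is not a pooled test, and our objective has exponential rewards, penalties and a deadline.

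Baer (2008) proved that Golomb (1966) codes are optimal for geometric sources under exponential costs. His condition for the unary code to be optimal, applied with ratio $b$ and cost base $1/\rho$, is also $b^2\le q$. This predicts our cutoff for run-length strategies without penalties, and it motivates Conjecture 1. Theorem 1 must in addition exclude all policies that interleave guesses in different branches. Such guesses are edge queries in a tree, for which average-case optimal search is NP-hard in general (Cicalese et al., 2009).

The proof of Theorem 2 adapts known tools. Its strategy is the binary splitting of Sobel and Groll (1959) and Hwang (1972), whose efficiency in group testing exceeds $0.95$ (Aldridge, 2019). Its upper bound counts nodes as in Tunstall (1967) coding, and its change of measure is of the kind used by Campbell (1965).

### 4.2 Towards Practical Agent Design

Arumugam et al. suggest directing exploration at a sequence of learning targets, one digit at a time. Our results show how the size of a target should vary. Below the cutoff, one digit is exactly right. The policies behind Theorem 2 use blocks of a fixed larger size, and those behind Theorem 3 use blocks of size $T^{1-o(1)}$. Those behind Theorem 4 guess about $\beta^n$ new digits when $n$ periods remain.

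The last regime also calls for caution about expected return as an objective. A deterministic policy can end with at most $2^T$ different verified words, and a word of length $k$ is correct with probability at most $\tau^{-k}$. So every policy satisfies $\mathbb P(|U_T|\ge k)\le2^T\tau^{-k}$. With high probability the realized return is at most exponential in $T$, and the doubly exponential mean comes from rare events.

## 5 Conclusion

Learning one digit at a time is optimal at every horizon in Example 1 exactly when $\alpha$ is at most the geometric mean of $\tau$ and $\tau-1$. In that range the optimal policy and its return are explicit. Within one unit of $\alpha$ above it, the optimal return first acquires a larger exponential rate and then becomes doubly exponential. The exact rate between the two transitions remains open.

## A Analysis

### A.1 Preliminaries

Put
$$c=\frac{\alpha+1}{\alpha(\tau-1)},\qquad\delta=\rho-1=b-p,\qquad\eta=\frac{\alpha+1}{\alpha-1}.$$
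A wrong word $w$ costs $c\alpha^{|w|}$. We have $qc\alpha=\delta\eta$ and $\eta-1=2p/\delta$. Condition (1) reads $\gamma\delta>2(1-\gamma)$.

**Reduced policies.** A deterministic policy is *reduced* if each action is either $U_t$ or a proper extension of $U_t$ that has no earlier wrong action as a prefix. (A word counts as a prefix of itself.) Any other action has a known outcome and pays at most $\alpha^{|U_t|}$, so it can be replaced by $U_t$. It therefore suffices to prove upper bounds for reduced policies. Over $T$ periods, such a policy has at most $2^T$ runs and uses finitely many words.

**Cells.** For a word $w$ and an integer $d\ge1$, the *cell* $C=(w,d)$ is the set of sequences that begin with $w$ followed by a digit at least $d$. The *cylinder* $[w]=(w,1)$ is the event that $w$ is correct. A word is *inside* $C$ if it begins with $w$ followed by a digit at least $d$. A word that is not inside $C$ has the same outcome for every $a^*\in C$.

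The cell $C$ splits into
$$C_1=[wd]\qquad\text{and}\qquad C_0=(w,d+1),$$
which have conditional probabilities $p$ and $q$. The cells thus form a binary tree whose root is the whole space. Define the *weight* $m(C)=\alpha^{|w|}\mathbb P(C)$. Then
$$m(C_1)=b\,m(C),\qquad m(C_0)=q\,m(C).$$
Given $a^*\in C$, the word $w$ and the words inside $C$ form a copy of Example 1 with rewards multiplied by $\alpha^{|w|}$.

**Lemma 1.** *Given $a^*\in C$, any $k$ fixed words inside $C$ are all wrong with probability at least $q^k$. Consequently, the sequences consistent with a history that has verified word $u$ and at most $k$ wrong actions have probability at least $q^k\,\mathbb P[u]$.*

*Proof.* Let $C=(w,d)$. The words use at most $k$ values in position $|w|+1$, and any $k$ values have total conditional probability at most $1-q^k$. For the second claim, the consistent set is $[u]$ with the cylinders of the wrong actions removed. Each wrong action is inside $[u]$ or has a cylinder disjoint from $[u]$. ∎

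The reward in period $t$ is at most $\alpha^{|U_{t+1}|}$. For a deterministic policy, let $\mathcal U_n$ be the set of possible values of $U_n$. Then
$$V_\pi^{\gamma,T}\le\sum_{n=1}^T\gamma^{n-1}\,\mathbb E\,\alpha^{|U_n|},\qquad \mathbb E\,\alpha^{|U_n|}\le\sum_{u\in\mathcal U_n}m([u]),\qquad|\mathcal U_n|\le2^n. \tag{3}$$
In particular $V_T^*$ is finite when $\alpha\le\tau$. Section A.5 begins by proving finiteness when $\alpha>\tau$. Also, $V_T^*$ is nondecreasing, and $V_T^*\ge v_T\to\infty$.

All our lower bounds come from the next lemma.

**Lemma 2.** *Suppose a deterministic procedure lasts $n$ periods and uses words of length at most $\ell$. Suppose it reveals which, if any, of finitely many disjoint cells contains $a^*$, and that these cells have total weight at least $\Gamma$. Put $G=\gamma^n\Gamma$. Then*
$$V^*_{T+n}\ge G\,V_T^*-nc\alpha^\ell. \tag{4}$$
*If $G>1$, then for all $k\ge0$,*
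$$V^*_{T+kn}\ge G^k\Big(V_T^*-\frac{nc\alpha^\ell}{G-1}\Big). \tag{5}$$
*In every case, $\liminf_T(V_T^*)^{1/T}\ge\gamma\,\Gamma^{1/n}$.*

*Proof.* Run the procedure, losing at most $c\alpha^\ell$ per period. If $a^*$ lies in one of the cells, follow a nearly optimal $T$-period policy in that cell's copy of the environment. Otherwise play the empty word. This gives (4), and iterating gives (5). The last claim is trivial if $G\le1$. If $G>1$, it follows from (5) because $V_T^*$ increases to infinity. ∎

### A.2 Proof of Theorem 1

Assume $b^2\le q$, so that $b<1$. Fix $T$ and a reduced policy. We prove a stronger statement by induction over cells: whichever periods the policy devotes to a cell, the curriculum would use those same periods at least as well.

**Step 1: the benchmark.** Let
$$x_t=\gamma^t(1+\gamma v_{T-t-1})\quad(0\le t<T),\qquad x_T=0.$$
For $L\subseteq\{0,\dots,T-1\}$, put $\nu(t)=|L\cap[0,t)|$ and
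$$\Phi(L)=\sum_{t<T}\phi_t,\qquad\phi_t=\begin{cases}q^{\nu(t)}\gamma^t,&t\notin L,\\ q^{\nu(t)}(bx_t-qc\alpha\gamma^t),&t\in L.\end{cases}$$
This is the return of a curricular policy. Until its first correct guess, that policy guesses exactly in the periods of $L$, and afterwards it follows the best curricular policy. Comparing its continuation after period $r$ with the best curricular one gives
$$\sum_{t>r}\phi_t\le q^{\nu(r+1)}\gamma^{r+1}v_{T-r-1}\qquad(-1\le r<T). \tag{6}$$
In particular, $\Phi(L)\le v_T$.

**Step 2: the inductive claim.** The *reference run* of a cell $C=(w,d)$ is the run of our policy on a sequence that begins with $w$ followed by a digit larger than $d$ and than every digit the policy uses. In this run, every action inside $C$ is wrong. Let $L(C)$ be the set of periods in which it plays inside $C$.

For $a^*\in C$, let $\zeta_C$ be the first period in which the actual run plays a correct word inside $C$, or $\infty$ if there is none. The actual and reference runs take the same actions up to and including period $\zeta_C$. By Lemma 1,
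$$\mathbb P(\zeta_C>t\mid C)\ge q^{|L(C)\cap[0,t]|}. \tag{7}$$
Define
$$\tilde R^C_t=\begin{cases}1,&t<\zeta_C\text{ and }t\notin L(C),\\ \alpha^{-|w|}R_{t+1,A_t},&\text{otherwise,}\end{cases}\qquad F(C)=\mathbb E\Big[\sum_{t<T}\gamma^t\tilde R_t^C\,\Big|\,C\Big].$$
We claim that
$$F(C)\le\Phi(L(C))\quad\text{for every cell }C. \tag{8}$$
At the root, $F$ is the return of the policy, so (8) proves the theorem.

If $L(C)$ is empty, both sides of (8) equal $\sum_{t<T}\gamma^t$. Only finitely many cells have $L(C)\ne\emptyset$, since each word is inside finitely many cells. It therefore suffices to prove (8) for $C$ assuming it for $C_0$ and $C_1$.

**Step 3: combining the two children.** Write $L=L(C)$. Classify each period of $L$ by the action in the reference run:

- a *deep* period plays a proper extension of $wd$;
- a *closing* period plays $wd$;
- a *side* period plays inside $C_0$.

Since the policy is reduced, there is at most one closing period, and no deep period follows it. Call the closing period $r$, with $r=\infty$ if there is none.

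The cells $C_0$ and $C$ have the same reference run, so $L(C_0)$ is the set of side periods. The reference run of $C_1$ takes the same actions as that of $C$ through period $r$, so $L(C_1)\cap[0,r]$ is the set of deep periods.

On $C_0$ we have $\zeta_C=\zeta_{C_0}$. Hence $\tilde R^C_t=\tilde R_t^{C_0}$ except in deep or closing periods $t<\zeta_{C_0}$. In those periods the value $1$ is replaced by at most $-c\alpha^2$ or by $-c\alpha$, respectively.

On $C_1$ we have $\zeta_C=\min(\zeta_{C_1},r)$. Hence $\tilde R_t^C=\alpha\tilde R_t^{C_1}$ except when $t<\zeta_{C_1}$ and $t\notin L(C_1)$. In those periods the value $\alpha$ is replaced by

- $1$, if $t<r$ and $t\notin L$;
- at most $-c\alpha$, if $t<r$ is a side period;
- at most $\alpha$, if $t\ge r$.

No replacement is an increase, so we may use (7) to bound their effect. We also apply (8) to both children, and (6) to the periods after $r$ on $C_1$. Let $i$ and $j$ count the deep and side periods before $t$. The conditional expectations of $\sum_t\gamma^t\tilde R^C_t$ are then at most the sums over $t$ of these entries.

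| Period $t$ | Given $C_0$ | Given $C_1$ (only for $t\le r$) |
|---|---|---|
| not in $L$ | $q^j\gamma^t$ | $q^i\gamma^t$ |
| side | $q^j(bx_t-qc\alpha\gamma^t)$ | $-q^ic\alpha\gamma^t$ |
| deep | $-q^jc\alpha^2\gamma^t$ | $\alpha q^i(bx_t-qc\alpha\gamma^t)$ |
| closing | $-q^jc\alpha\gamma^t$ | $\alpha q^ix_t$ |

List $L$ as $t_1<\dots<t_n$. Put $t_0=-1$, $t_{n+1}=T$ and $\sigma_l=\sum_{t_l<t<t_{l+1}}\gamma^t$. Let $X_l$ and $Y_l$ be $q$ raised to the number of deep and side periods, respectively, among $t_1,\dots,t_l$. Set
$$P_l=qY_l+pX_l\mathbf 1\{t_l<r\},\qquad (g_l,c_l)=\begin{cases}(b^2X_{l-1},\ c\alpha^2),&t_l\text{ deep},\\ (bX_{l-1},\ c\alpha),&t_l\text{ closing},\\ (bqY_{l-1},\ c\alpha),&t_l\text{ side}.\end{cases}$$
Averaging the two columns with weights $q$ and $p$ gives
$$F(C)\le\sigma_0+\sum_{l=1}^n\big[g_lx_{t_l}+P_l(\sigma_l-c_l\gamma^{t_l})\big].$$
In the same notation,
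$$\Phi(L)=\sigma_0+\sum_{l=1}^n\big[bq^{l-1}x_{t_l}+q^l(\sigma_l-c\alpha\gamma^{t_l})\big].$$
Define
$$f_l=bq^{l-1}-g_l,\qquad e_l=c_lP_l-c\alpha q^l,\qquad D_l=P_l-q^l.$$
It remains to show that
$$\sum_{l=1}^n\big(f_lx_{t_l}+e_l\gamma^{t_l}\big)\ge\sum_{l=1}^nD_l\sigma_l. \tag{9}$$
We have $q^l=X_lY_l$ when $t_l<r$, and $q^l=qX_lY_l$ otherwise. Therefore
$$D_l=qY_l(1-X_l)+pX_l(1-Y_l)\mathbf 1\{t_l<r\}\ge0,\qquad e_l\ge c\alpha D_l\ge0. \tag{10}$$

**Step 4: two bounds on partial sums.** The first uses the cutoff.

**Lemma 3.** *Let $Z_l=\sum_{h=1}^l\rho^{l-h}f_h$. Then $\rho Z_l\ge D_l$ for every $l$.*

*Proof.* For $t_l<r$, put
$$M_l=\rho Z_l-bX_l(1-Y_l)-qY_l(1-X_l),$$
so that $M_0=0$. Write $X=X_{l-1}$ and $Y=Y_{l-1}$. A deep step has $f_l=bX(Y-b)$ and replaces $X$ by $qX$. A side step has $f_l=bY(X-q)$ and replaces $Y$ by $qY$. Substituting, and using $\rho=b+q$, gives
$$M_l=\rho M_{l-1}+\delta\Delta_l,\qquad\Delta_l=\begin{cases}qY-b^2X,&t_l\text{ deep},\\ b(X-qY),&t_l\text{ side}.\end{cases}$$

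We show that the partial sums of $\Delta_l$ are nonnegative. Consider the walk that starts at $0$, moves up at side steps and moves down at deep steps. Pair each step toward $0$ with the latest earlier step that crossed the same edge away from $0$. Let $\mu$ denote $\max(X,Y)$ just before a step. It is nonincreasing along the walk. For $h\ge0$, the hypothesis $b^2\le q$ gives these bounds.

| Step | $\Delta_l$ |
|---|---|
| $h\to h+1$ | $\mu b(1-q^{h+1})$ |
| $h+1\to h$ | $\mu(q^{h+2}-b^2)\ge-\mu b^2(1-q^{h+1})$ |
| $-h\to-h-1$ | $\mu(q-b^2q^h)\ge\mu q(1-q^h)$ |
| $-h-1\to-h$ | $-\mu bq(1-q^h)$ |

Every step away from $0$ is nonnegative. Since $b<1$, every pair has a nonnegative sum. So all partial sums of $\Delta_l$ are nonnegative. Summation by parts now gives
$$\rho^{-l}M_l=\delta\sum_{h=1}^l\rho^{-h}\Delta_h\ge0.$$
As $b\ge p$, comparison with (10) proves the lemma for $t_l<r$.

If $t_l=r$, then $f_l=-bX(1-Y)$, so $Z_l=M_{l-1}+qY(1-X)\ge D_l$. Every later step is a side step with $f_l=-bD_{l-1}$ and $D_l=qD_{l-1}$. By induction, $Z_l\ge(\rho-b)D_{l-1}=D_l$. ∎

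The second bound uses the extra penalty paid by deep guesses.

**Lemma 4.** *Let $J_l=\sum_{h=1}^l(f_h+e_h/\eta)$. Then $J_l\ge D_l$ for every $l$.*

*Proof.* Summing geometric series gives $\sum_{h\le l}bq^{h-1}=\alpha(1-q^l)$ and
$$\sum_{h\le l}g_h=\alpha\big[b(1-X_l)+q(1-Y_l)+pX_l\mathbf 1\{t_l\ge r\}\big]=\alpha\big[1-P_l+\delta(1-X_l)\big].$$
Hence $\sum_{h\le l}f_h=\alpha D_l-\alpha\delta(1-X_l)$.

At a deep step we have $X_h\le q$, so
$$e_h=c\alpha^2(pX_h+qY_h)-c\alpha X_hY_h\ge c\alpha^2pX_h=\alpha\delta\eta\,(X_{h-1}-X_h).$$
At any other step, $e_h\ge0$ and $X_h=X_{h-1}$. Thus $\sum_{h\le l}e_h/\eta\ge\alpha\delta(1-X_l)$, and $J_l\ge\alpha D_l\ge D_l$. ∎

**Step 5: conclusion.** We split $x_t$ into one part for each lemma:
$$\hat x_t=\max(x_t-\eta\gamma^t,0),\qquad\check x_t=\min(x_t,\eta\gamma^t).$$
Both parts vanish at $t=T$. We need two facts, valid for $0\le t<T$:
$$x_t-x_{t+1}\ge\gamma^t,\qquad\hat x_t\ge\rho\,\hat x_{t+1}. \tag{11}$$
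Both are immediate for $t=T-1$. For $t\le T-2$, the first follows from the first entry of (2). The second entry of (2) gives $x_t\ge\gamma^t+\rho x_{t+1}-(p+\rho)\gamma^{t+1}$. Hence
$$\begin{aligned}(x_t-\eta\gamma^t)-\rho(x_{t+1}-\eta\gamma^{t+1})&\ge\gamma^t\big[(\eta-1)(\gamma\rho-1)-\gamma p\big]\\&=\frac{p\gamma^t}{\delta}\big[\gamma\delta-2(1-\gamma)\big],\end{aligned}$$
which is positive by (1). This proves (11). It follows that $\hat x$ and $\check x$ are both nonincreasing.

Since $e_l\ge0$ and $\gamma^t\ge\check x_t/\eta$, the left side of (9) is at least
$$\sum_{l=1}^n\big[f_l\hat x_{t_l}+(f_l+e_l/\eta)\check x_{t_l}\big]=\sum_{l=1}^n\big[Z_l(\hat x_{t_l}-\rho\hat x_{t_{l+1}})+J_l(\check x_{t_l}-\check x_{t_{l+1}})\big].$$
Write $t=t_l$ and $t'=t_{l+1}$. By (11),
$$\hat x_t-\rho\hat x_{t'}\ge\rho(\hat x_{t+1}-\hat x_{t'})\ge0,\qquad\check x_t-\check x_{t'}\ge\check x_{t+1}-\check x_{t'}\ge0.$$
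By Lemmas 3 and 4, the $l$th summand is therefore at least $D_l(x_{t+1}-x_{t'})$. By (11), this is at least $D_l\sigma_l$. This proves (9), and with it (8) and the theorem. ∎

### A.3 Proof of Theorem 2

Let $W_n$ be the supremum of $\mathbb E\,\alpha^{|U_n|}$ over deterministic policies, and let $\lambda=\limsup_nW_n^{1/n}$. This does not depend on $\gamma$. The curriculum shows that $\lambda\ge\rho$.

**Upper bound on $\lambda$.** Here $q<b<1$. For $0<\varepsilon\le1$, the cells of weight at least $\varepsilon$ form a finite subtree containing the root. Say there are $N$ of them. Their $N+1$ children outside the subtree each have weight at least $q\varepsilon$. The $s$th powers of these children's weights sum to $1$, because $b^s+q^s=1$. Thus $N\le(q\varepsilon)^{-s}$.

It follows that the $i$th largest cell weight is at most $i^{-1/s}/q$. By (3), $W_n=O(2^{n(1-1/s)})$. So $\lambda\le2^{1-1/s}$.

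**Existence of the limit.** Since $\gamma\lambda>1$, (3) gives $\limsup_T(V_T^*)^{1/T}\le\gamma\lambda$.

For the converse, take a deterministic $n$-period policy with $\mathbb E\,\alpha^{|U_n|}\ge W_n/2$. Each of its runs of positive probability is consistent with a set $S$, which is a cylinder $[u]$ with at most $n$ cylinders removed. We find a large cylinder in $S$.

Represent the root cell by $[0,1)$, and represent $C_1$ and $C_0$ by dividing the interval of $C$ in the ratio $p:q$. This preserves probabilities, inclusion and disjointness. The set $S$ corresponds to a union of at most $n+1$ intervals. The longest, $I$, has length $|I|\ge\mathbb P(S)/(n+1)$.

Among the cells whose intervals contain the midpoint of $I$, take the largest of probability less than $|I|/2$ and call it $C$. Then $C\subseteq S$ and $\mathbb P(C)\ge\min(p,q)|I|/2$. Its child $C_1$ is a cylinder $[w]\subseteq S$, and $w$ extends $u$.

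Spend one more period guessing this $w$. The cylinders chosen for different runs are disjoint, and their total weight is at least
$$\frac{p\min(p,q)}{4(n+1)}\,W_n .$$
Applying Lemma 2 and taking the limit superior over $n$ gives $\liminf_T(V_T^*)^{1/T}\ge\gamma\lambda$.

**Lower bound on $\lambda$.** Let $\theta=b^s$, so that $1-\theta=q^s$. Let $Q$ be the law under which the digits are independent and geometric with mean $1/\theta$. Then $m(C)=Q(C)^{1/s}$ for every cell.

The assumption $b^2>q$ says that $\theta^2>1-\theta$, that is, $\theta>\varphi$. Let $j$ be least with $\theta^{2^j}\le\varphi$. Then $j\ge1$ and $\theta^{2^{j-1}}>\varphi$.

For a cell $C$, let $C^{(i)}$ be the cell reached by taking the child with subscript $1$ a total of $i$ times. For $i\ge1$ it is a cylinder, so one guess tests whether it contains $a^*$. A *round* starting from $C$ has two parts.

1. Test $C^{(2^j)}$. If the test succeeds, the round ends in that cell.
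2. Otherwise, use $j$ tests to bisect for the $i\in\{0,\dots,2^j-1\}$ with $a^*\in C^{(i)}\setminus C^{(i+1)}$. This set is a cell, and the round ends in it.

The first test succeeds with conditional $Q$-probability $\theta^{2^j}\in[\varphi^2,\varphi]$. A bisection of $2h$ candidates succeeds with conditional $Q$-probability $\theta^h/(1+\theta^h)$. Since $h\le2^{j-1}$, this lies in $[\varphi^2,1/2]$.

The function $y^{1/s}+(1-y)^{1/s}$ is strictly concave and symmetric about $1/2$, and $\varphi^2=1-\varphi$. On $[\varphi^2,\varphi]$ it is therefore at least
$$\kappa=\varphi^{1/s}+\varphi^{2/s}.$$
At $y=\theta>\varphi$ it equals $\rho$, so $\rho<\kappa$.

Run successive rounds for $n$ periods. In each period, the sum of $Q(S)^{1/s}$ over the possible consistent sets $S$ grows by a factor of at least $\kappa$. Use $j$ more periods to finish any round in progress, padding with the empty word. This cannot decrease the sum, and now every $S$ is a cell.

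The total weight is thus at least $\kappa^n$. Lemma 2 gives $\lambda\ge\kappa^{n/(n+j)}$ for every $n$, so $\lambda\ge\kappa$. Finally, Jensen's inequality gives $\log_2\kappa\ge(1-1/s)H(\varphi)$, where $H(\varphi)=0.9594\ldots$ is the binary entropy in bits. ∎

### A.4 Proof of Theorem 3

Here $b=1$ and $2\gamma>\gamma\rho>1$. Define the *excess* of a word by $\operatorname{ex}(w)=\sum_i(w_i-1)$. Then $m([w])=q^{\operatorname{ex}(w)}$.

**Lower bound.** Bisection with $j$ guesses of the form $(1,\dots,1)$ determines the number of leading 1s of $a^*$, capped at $2^j-1$. Each of the $2^j$ outcomes is a cell of weight at least $q$. So Lemma 2 applies with $n=j$, $\ell=2^j$ and $G=q(2\gamma)^j$.

Take $j=\lfloor\log_2(T/\log^2T)\rfloor$, so that $G\ge2$ for large $T$. Since $v_n$ grows exponentially, there is $T_0=O(2^j)$ with $T_0\equiv T\pmod j$ and $v_{T_0}\ge1+jc\alpha^{2^j}$. By (5),
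$$V_T^*\ge G^{(T-T_0)/j}\ge(2\gamma)^{T-T_0}q^{T/j}.$$
This is the required bound, because $T_0=o(T/\log T)$ and $j\sim\log_2T$.

**Upper bound.** Take a reduced policy with nonnegative return. Its expected positive rewards total at most $\sum_{n\le T}2^n\le2^{T+1}$ by (3). Its expected discounted penalties therefore also total at most $2^{T+1}$.

Suppose the policy guesses $w$ after some history with verified word $u$. By Lemma 1, this history occurs and the guess is wrong with probability at least $q^T\,\mathbb P[u]$. Hence
$$c\,(\gamma q)^T\alpha^{|w|-|u|}q^{\operatorname{ex}(u)}\le2^{T+1}.$$
If $\operatorname{ex}(u)\le T$, it follows that $|w|-|u|\le KT$ for an integer $K$ that depends only on $\tau$ and $\gamma$.

Every verified word is reached by at most $T$ correct guesses, each made from one of its prefixes. So every word of $\mathcal U_n$ with excess at most $T$ has length at most $\ell=KT^2$.

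Fix $0<\varepsilon<1/2$ and let $k=\lfloor(1-2\varepsilon)T/\log_2T\rfloor$. The number of words with length at most $\ell$ and excess at most $k$ is at most
$$(\ell+1)\binom{\ell+k}{k}\le(\ell+1)\Big(\frac{e(\ell+k)}{k}\Big)^k=2^{(1-2\varepsilon+o(1))T}.$$
These words have weight at most $1$, and the other words of $\mathcal U_n$ have weight at most $q^k$. For large $T$, uniformly over the policy and $n\le T$,
$$\mathbb E\,\alpha^{|U_n|}\le\min\{2^n,2^{(1-\varepsilon)T}\}+2^nq^k.$$
Now (3) gives
$$V_T^*\le\frac T\gamma\Big[(2\gamma)^{(1-\varepsilon)T}+(2\gamma)^Tq^k\Big].$$
The second term dominates because $k=o(T)$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.5 Proof of Theorem 4

Here $\alpha=\tau^\beta$ with $\beta>1$.

**Upper bound.** Consider a history with verified word $u$ and at most $k$ wrong actions. Divide the conditional expected return over the next $n$ periods by $\alpha^{|u|}$, discounting from the current period. Let $N(n,k)$ be one plus the supremum of this quantity over such histories and over reduced continuations. Then $N(0,k)=1$, $N(n,k)\ge1$ and $V_T^*\le N(T,0)$.

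By Lemma 1, a guess that adds $j$ digits to $u$ is correct with probability at most $q^{-k}\tau^{-j}$. If the continuation starts with such a guess, then one plus its normalized return is at most
$$\alpha^j(\tau^{-j}y-c)+N(n-1,k+1),\qquad\text{where }y=q^{-k}\big(c+N(n-1,k)\big).$$
The first term is positive only if $\tau^j<y/c$. In that case it is at most $\tau^{j(\beta-1)}y\le c^{1-\beta}y^\beta$. With $K=c^{1-\beta}(1+c)^\beta\ge1$, we obtain
$$N(n,k)\le K\big(q^{-k}N(n-1,k)\big)^\beta+N(n-1,k+1). \tag{12}$$
This also covers a continuation that starts by exploiting, which gives at most $1+N(n-1,k)$.

Let $\psi(k)=A+Bk$ with $B=\beta\log(1/q)/(\beta-1)$. Choose $A$ large enough that, for all $k\ge0$,
$$(\beta-1)\psi(k)\ge\log(2K)+\beta k\log(1/q),\qquad\psi(k+1)\le\beta\psi(k).$$
We claim that $\log N(n,k)\le(\beta^n-1)\psi(k)$. This holds for $n=0$. If it holds for $n-1$, then the logarithm of each term on the right of (12) is at most
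$$\log K+\beta k\log(1/q)+(\beta^n-\beta)\psi(k)\le(\beta^n-1)\psi(k)-\log2 .$$
The claim follows by induction. Hence $\log V_T^*\le A\beta^T$.

**Lower bound and convergence.** One guess of the word consisting of $j$ ones tests a cell of weight $b^j$. By (4),
$$V_{T+1}^*\ge\alpha^j\big(\gamma\tau^{-j}V_T^*-c\big).$$
For large $T$, let $j\ge1$ be the largest integer with $\tau^j\le\gamma V_T^*/(2c)$. Then
$$V_{T+1}^*\ge c\alpha^j\ge\frac c\alpha\Big(\frac{\gamma V_T^*}{2c}\Big)^\beta.$$
So there is a constant $K'$ such that $\log V_{T+1}^*-K'\ge\beta(\log V_T^*-K')$ for all large $T$.

Since $V_T^*\to\infty$, the sequence $\beta^{-T}(\log V_T^*-K')$ is eventually positive and nondecreasing. It is bounded by the first part of the proof. It therefore converges to some $\Lambda\in(0,\infty)$, and so does $\beta^{-T}\log V_T^*$. ∎
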